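# LC–FUNCTIONS AND UNIFORM BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Simons's maximality, transversality and sum theorems for LC–functions on the product of a real reflexive Banach space and its dual, under his original conditions on the domains. We use only the separation of convex sets and the uniform boundedness principle. The Attouch–Brezis duality theorem, its bivariate form, partial inf–convolution, weak compactness and lower semicontinuity are not needed. The simplification concerns the transversality and sum theorems; for the maximality theorem alone we only shorten the known argument. We also recover Simons's sum theorem for maximal monotone multifunctions and his Hammerstein and Brezis–Haraux theorems, with the same hypotheses.

## 1. Introduction

Scalars are real throughout, and $E$ is a reflexive Banach space. In [13], Simons studies the proper convex functions $f$ on $E\times E^*$ with $f^*\ge f\ge q$, where $q(x,x^*)=\langle x,x^*\rangle$, and calls them *LC–functions*. Write $M(f)$ for the set on which $f=q$. The core of [13] consists of three assertions about LC–functions $f$ and $g$, which we collect as our main result, Theorem 3.5.

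(a) *Maximality* [13, Theorem 3.9 and Corollary 3.10]. The set $M(f)$ equals $M(f^*)$ and is maximal monotone.

(b) *Transversality* [13, Theorems 3.8 and 3.14]. If $\rho$ changes the sign of one coordinate, then $M(f)+\rho M(g)$ and $\operatorname{dom}f+\rho\operatorname{dom}g$ have the same interior.

(c) *Sums* [13, Corollary 3.16]. If the difference of the projections of $\operatorname{dom}f$ and $\operatorname{dom}g$ on $E$ generates, as a cone, a closed subspace, then the sum of the multifunctions with graphs $M(f)$ and $M(g)$ is maximal monotone.

Assertion (a), which is close to a theorem of Burachik and Svaiter [6], has long been known to follow from a single separation [15], as has (b) when $g$ is continuous. We claim no new idea for these cases. The difficulty lies in the general case of (b) and in (c). In [13], and again in the later account [14], these are proved for lower semicontinuous functions by means of the Attouch–Brezis theorem [1]. For (c), one must also derive a bivariate form of that theorem, compute the conjugate of a partial inf–convolution, and then apply (a).

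Our observation is that the inequality $f\ge q$ makes all of this unnecessary. On each ball it supplies a Lipschitz lower bound, so that a separating functional exists there with no constraint qualification. The qualification says that these functionals are pointwise bounded, and the uniform boundedness principle then gives a global lower bound. This is Theorem 2.2. It leads at once to Theorem 3.3, on the intersection of $M(f^*)$ with a translate of a self–orthogonal subspace. Assertion (b) is Theorem 3.3 for two functions, and (c) is Theorem 3.3 for three. Sections 4–6 derive the three principal applications in [13].

Several ingredients are borrowed. Truncation to balls occurs in Rockafellar's proof of the sum theorem [11]. Uniform boundedness is used to control approximate solutions in [4] and [5], and a generalization of it is the basis of [12]. The closest precedent for our proof of (c) is the work of Borwein [2, 3], who combines Fitzpatrick functions, the diagonal of a product space and a sandwich theorem. There the sandwich theorem under a constraint qualification is quoted, and it carries the analytic difficulty. Voisei's short proof [16] treats the narrower condition $D(S)\cap\operatorname{int}D(T)\ne\emptyset$ and quotes a theorem on the representability of sums. Other results close to (b) and (c) are in [9] and [17]. What we add is Theorem 2.2 and its use in place of these duality and representability theorems.

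## 2. Two consequences of the Hahn–Banach theorem

Convex functions take values in $]-\infty,\infty]$. We write $\operatorname{dom}h$ for the set where $h$ is finite, and call $h$ *proper* if this set is nonempty.

Lemma 2.1 is the elementary sandwich theorem (compare [10]). We include the proof to show that only ordinary separation is involved.

**Lemma 2.1.** *Let $X$ be a normed space, $h$ be proper and convex on $X$, $p\colon X\to\mathbb R$ be convex and continuous, and $h\ge-p$. Then there exist $x^*\in X^*$ and $c\in\mathbb R$ such that $-p\le x^*-c\le h$.*

*Proof.* The open convex set $\{(x,t): t<-p(x)\}$ misses the epigraph of $h$. So there exist $x^*\in X^*$ and $\alpha,c\in\mathbb R$ such that $\langle x,x^*\rangle-\alpha t$ is greater than $c$ on the first set and at most $c$ on the second. Comparing $(x,-p(x)-1)$ with $(x,h(x))$ for one $x\in\operatorname{dom}h$ gives $\alpha>0$. Now divide by $\alpha$. □

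The next result contains all the remaining analysis in this paper.

**Theorem 2.2.** *Let $X$ be a Banach space, $Z$ be a subspace of $X$, $d:=\operatorname{dist}(\cdot,Z)$ and $C\ge0$. Let $h$ be proper and convex on $X$, with*

$$h(x)\ge-C\|x\|\,d(x)\qquad(x\in X),\tag{2.2.1}$$

*and suppose that $L:=\bigcup_{\lambda>0}\lambda[\operatorname{dom}h+Z]$ is a closed subspace of $X$. Then there exists $x^*\in X^*$ such that $x^*=0$ on $Z$ and $x^*\le h$ on $X$.*

*Proof.* First note that if $k$ is proper and convex and $R\ge0$, then

$$k\ge-Rd\quad\Longrightarrow\quad\text{some }x^*\in X^*\text{ vanishes on }Z\text{ and satisfies }x^*\le k.\tag{2.2.2}$$

Indeed, Lemma 2.1 gives $-Rd\le x^*-c\le k$. Thus $x^*\ge c$ on the subspace $Z$, which forces $x^*=0$ on $Z$ and $c\le0$.

For each sufficiently large integer $n$, the function equal to $h$ on $\{\|x\|\le n\}$ and to $\infty$ elsewhere is proper and convex. By (2.2.1) it majorizes $-Cnd$. So (2.2.2) gives $x_n^*\in X^*$, vanishing on $Z$, such that

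$$\|x\|\le n\quad\Longrightarrow\quad\langle x,x_n^*\rangle\le h(x).$$

Any $y\in L$ has the form $\lambda(x+z)$ with $\lambda>0$, $x\in\operatorname{dom}h$ and $z\in Z$, and then $\langle y,x_n^*\rangle\le\lambda h(x)$ for all large $n$. Since $L=-L$, the sequence $(x_n^*)$ is pointwise bounded on the Banach space $L$. The uniform boundedness principle gives $R\ge0$ such that $|\langle y,x_n^*\rangle|\le R\|y\|$ for all $y\in L$ and all $n$.

If $x\in\operatorname{dom}h$ and $z\in Z$, then $x-z\in L$ and so, for large $n$,

$$h(x)\ge\langle x,x_n^*\rangle=\langle x-z,x_n^*\rangle\ge-R\|x-z\|.$$

Hence $h\ge-Rd$, and (2.2.2) with $k:=h$ completes the proof. □

**Remark 2.3.** The Attouch–Brezis theorem reaches the same conclusion when $Z$ is closed, $h$ is lower semicontinuous and (2.2.1) is weakened to "$h\ge0$ on $Z$". Its proof must then make real use of lower semicontinuity, as a discontinuous linear $h$ with $Z=\{0\}$ shows. This is done through an open mapping argument or a compactness argument. The estimate (2.2.1) removes that step, and we shall see that LC–functions satisfy it automatically.

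## 3. LC–functions on $E\times E^*$

Let $B:=E\times E^*$, with $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. Since $E$ is reflexive, the symmetric pairing

$$\lfloor(x,x^*),(y,y^*)\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle$$

identifies $B^*$ isometrically with $B$. This is our only use of reflexivity. Conjugates are taken in this pairing, so that $f^*(w):=\sup_{v\in B}[\lfloor v,w\rfloor-f(v)]$. Put $q(v):=\frac12\lfloor v,v\rfloor$ and $j(v):=\frac12\|v\|^2$. Then

$$q(u+v)=q(u)+\lfloor u,v\rfloor+q(v),\qquad|q|\le j,\qquad j^*=j.$$

The projections of $B$ onto $E$ and $E^*$ are $\pi_1$ and $\pi_2$. We set $\rho_1(x,x^*):=(-x,x^*)$ and $\rho_2(x,x^*):=(x,-x^*)$.

A point $u$ is *monotonically related* to $A\subset B$ if $q(a-u)\ge0$ for all $a\in A$. Thus $A$ is monotone when all its points are monotonically related to it, and maximal monotone when, in addition, no other point is.

**Definition 3.1** ([13, Definition 3.2]). An *LC–function* is a proper convex function $f$ on $B$ such that $f^*\ge f\ge q$. For any function $h$ on $B$, let $M(h):=\{v\in B:h(v)=q(v)\}$.

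For example, $j$ is an LC–function. If $f$ is an LC–function then clearly $M(f^*)\subset M(f)\subset\operatorname{dom}f$.

Lemma 3.2 turns affine minorants into points of $M(f^*)$. The translate $f_u$ is the one used in [13, Lemma 3.6].

**Lemma 3.2.** *Let $f$ be an LC–function, $u\in B$ and $f_u:=f(u+\cdot)-\lfloor\cdot,u\rfloor-q(u)$. Then $f_u\ge q$. If $z\in B$, $c\le q(z)$ and $\lfloor\cdot,z\rfloor-c\le f_u$, then $c=q(z)$ and $u+z\in M(f^*)$.*

*Proof.* The first assertion follows from $f\ge q$ by expanding $q(u+\cdot)$. For the second, put $w:=u+z$. The hypothesis says that $\lfloor v,w\rfloor-f(u+v)\le c-q(u)$ for all $v$. Adding $\lfloor u,w\rfloor$ and taking the supremum over $v$,

$$q(w)\le f^*(w)\le c+\lfloor u,w\rfloor-q(u)=q(w)+c-q(z)\le q(w).$$

So equality holds throughout. □

We call a subspace $Z$ of $B$ *self–orthogonal* if $Z=\{w\in B:\lfloor\cdot,w\rfloor=0\text{ on }Z\}$. If $F$ is a closed subspace of $E$ with annihilator $F^\perp\subset E^*$, then $F\times F^\perp$ is self–orthogonal, because the points of $E$ annihilated by $F^\perp$ are exactly those of $F$.

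Theorem 3.3 will be used in Theorem 3.5(b,c) and Lemma 6.1. It is in the spirit of Ghoussoub's selfdual variational principles [8]. For lower semicontinuous $f$, it could also be obtained from [1].

**Theorem 3.3.** *Let $f$ be an LC–function, $Z$ be a self–orthogonal subspace of $B$ and $u\in B$. If $\bigcup_{\lambda>0}\lambda[\operatorname{dom}f-u+Z]$ is a closed subspace of $B$, then $M(f^*)$ meets $u+Z$.*

*Proof.* Since $q=0$ on $Z$, for all $v\in B$ and $z\in Z$ we have

$$q(v)=\lfloor v,v-z\rfloor-q(v-z)\ge-\|v\|\|v-z\|-\tfrac12\|v-z\|^2.$$

Letting $\|v-z\|$ decrease to $d(v):=\operatorname{dist}(v,Z)$ and using $d(v)\le\|v\|$, we obtain

$$f_u(v)\ge q(v)\ge-\tfrac32\|v\|\,d(v).$$

Since $\operatorname{dom}f_u=\operatorname{dom}f-u$, Theorem 2.2 gives $z\in B$ such that $\lfloor\cdot,z\rfloor$ vanishes on $Z$ and $\lfloor\cdot,z\rfloor\le f_u$. Then $z\in Z$, and Lemma 3.2 with $c:=0=q(z)$ gives $u+z\in M(f^*)$. □

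**Notation 3.4.** Give $E^n$ the $\ell^2$ product norm, and identify $B^n$ with $E^n\times(E^n)^*$. If $f_1,\dots,f_n$ are LC–functions on $B$, let

$$(f_1\oplus\dots\oplus f_n)(v_1,\dots,v_n):=f_1(v_1)+\dots+f_n(v_n).$$

Both $q$ and conjugation split over the coordinates. So this is an LC–function on $B^n$, its domain is $\prod_i\operatorname{dom}f_i$, and its conjugate equals $q$ exactly on $\prod_iM(f_i^*)$.

We now come to the main result.

**Theorem 3.5.** *Let $E$ be a reflexive Banach space and $f,g$ be LC–functions on $B=E\times E^*$.*

(a) *$M(f)=M(f^*)$, and this set is maximal monotone.*

(b) *If $\rho$ is $\rho_1$ or $\rho_2$, then*

$$\operatorname{int}[M(f)+\rho M(g)]=\operatorname{int}[\operatorname{dom}f+\rho\operatorname{dom}g].$$

*In particular, $M(f)+\rho M(g)=B$ if $g$ is finite everywhere.*

(c) *If $\bigcup_{\lambda>0}\lambda[\pi_1\operatorname{dom}f-\pi_1\operatorname{dom}g]$ is a closed subspace of $E$, then*

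$$A:=\{(x,s^*+t^*):(x,s^*)\in M(f),\ (x,t^*)\in M(g)\}$$

*is maximal monotone.*

*Proof.* (a) If $u\in M(f)$ and $w\in M(f^*)$, then $q(w-u)=f^*(w)+f(u)-\lfloor u,w\rfloor\ge0$. So every point of $M(f)$ is monotonically related to $M(f^*)$. Since $M(f^*)\subset M(f)$, it remains to show that any $u$ monotonically related to $M(f^*)$ lies in $M(f^*)$.

As $f_u\ge q\ge-j$, Lemma 2.1 gives $z$ and $c$ with $-j\le\lfloor\cdot,z\rfloor-c\le f_u$. The left inequality says that $c\le-j^*(-z)=-j(z)$, and so $c\le q(z)$. By Lemma 3.2, $u+z\in M(f^*)$ and $c=q(z)$. Hence $0\le q(z)\le-j(z)$, so $z=0$.

(b) Define $P\colon B^2\to B$ by $P(v_1,v_2):=v_1+\rho v_2$. Its kernel $Z$ is $F\times F^\perp$, where $F=\{(x,x):x\in E\}$ if $\rho=\rho_1$ and $F=\{(x,-x):x\in E\}$ if $\rho=\rho_2$. Let $b\in\operatorname{int}[\operatorname{dom}f+\rho\operatorname{dom}g]$ and $u:=(b,0)\in B^2$. Then

$$\operatorname{dom}(f\oplus g)-u+Z=P^{-1}[\operatorname{dom}f+\rho\operatorname{dom}g-b]$$

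is a neighborhood of $0$. Theorem 3.3 gives $(v_1,v_2)\in M(f)\times M(g)$ with $v_1+\rho v_2=b$. Thus

$$\operatorname{int}[\operatorname{dom}f+\rho\operatorname{dom}g]\subset M(f)+\rho M(g)\subset\operatorname{dom}f+\rho\operatorname{dom}g,$$

and (b) follows.

(c) By (a), $A$ is monotone. Let $(a,a^*)$ be monotonically related to $A$. In $B^3$, put $u:=\big((a,a^*),(a,0),(0,0)\big)$ and

$$Z:=\big\{\big((z,z_1^*),(z,z_2^*),(z,z_3^*)\big):z\in E,\ z_1^*+z_2^*+z_3^*=0\big\}.$$

This is $F\times F^\perp$ with $F$ the diagonal of $E^3$.

Define $Q\colon B^3\to E$ by $Q(v_1,v_2,v_3):=\pi_1v_1-\pi_1v_2$. Then $Qu=0$ and $\ker Q=Z+(\{0\}\times\{0\}\times B)$. Since $\operatorname{dom}j=B$, it follows that

$$\operatorname{dom}(f\oplus g\oplus j)-u+Z=Q^{-1}[\pi_1\operatorname{dom}f-\pi_1\operatorname{dom}g].$$

The cone generated by this set is the inverse image under $Q$ of a closed subspace. So Theorem 3.3 gives $z\in E$ and $z_1^*,z_2^*,z_3^*\in E^*$, with $z_1^*+z_2^*+z_3^*=0$, such that

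$$(a+z,a^*+z_1^*)\in M(f),\qquad(a+z,z_2^*)\in M(g),\qquad(z,z_3^*)\in M(j).$$

The first two relations give $(a+z,a^*-z_3^*)\in A$. The choice of $(a,a^*)$ and the third relation now give

$$0\le\langle z,-z_3^*\rangle=-j(z,z_3^*).$$

Thus $(z,z_3^*)=0$, and $(a,a^*)\in A$. □

## 4. Fitzpatrick functions

For a multifunction $S\colon E\rightrightarrows E^*$, we write $G(S)$ for its graph and $R(S)$ for its range. If $S$ is monotone and $G(S)\ne\emptyset$, its *Fitzpatrick function* [7] is

$$\varphi_S(u):=\sup_{a\in G(S)}[\lfloor u,a\rfloor-q(a)]=q(u)-\inf_{a\in G(S)}q(u-a).\tag{4.0.1}$$

The first expression shows that $\varphi_S$ is convex, and the second that $\varphi_S=q$ on $G(S)$. Restricting the supremum that defines $\varphi_S^*$ to $G(S)$ then gives $\varphi_S^*\ge\varphi_S$. If $S$ is maximal monotone, the second expression also gives $\varphi_S>q$ off $G(S)$. So we have the familiar fact that

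$$S\text{ maximal monotone}\quad\Longrightarrow\quad\varphi_S\text{ is an LC–function and }M(\varphi_S)=G(S).\tag{4.0.2}$$

The following sum theorem is [13, Theorem 4.2]; see also [15].

**Theorem 4.1.** *Let $E$ be a reflexive Banach space and $S,T\colon E\rightrightarrows E^*$ be maximal monotone. If $\bigcup_{\lambda>0}\lambda[\pi_1\operatorname{dom}\varphi_S-\pi_1\operatorname{dom}\varphi_T]$ is a closed subspace of $E$, then $S+T$ is maximal monotone.*

*Proof.* Combine (4.0.2) and Theorem 3.5(c). □

## 5. Surjectivity results

The next two results are [13, Theorems 6.2 and 6.5], with the hypotheses written in terms of the domains of Fitzpatrick functions. The deductions from Theorem 3.5(b) follow those in [13].

**Theorem 5.1.** *Let $E$ be a reflexive Banach space, $S,T\colon E\rightrightarrows E^*$ be maximal monotone and $\operatorname{dom}\varphi_S+\rho_1\operatorname{dom}\varphi_T=B$. Then $R(S+T)=E^*$.*

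*Proof.* By (4.0.2) and Theorem 3.5(b), $G(S)+\rho_1G(T)=B$. Decomposing $(0,x^*)$ in this way gives $y\in E$ with $x^*\in Sy+Ty$. □

**Theorem 5.2.** *Let $E$ be a reflexive Banach space, and let $S\colon E\rightrightarrows E^*$ and $T\colon E^*\rightrightarrows E$ be maximal monotone. Put $f:=\varphi_S$ and $g:=\varphi_{T^{-1}}$. Suppose that one of the following holds:*

(i) *$\pi_2\operatorname{dom}g=E^*$, and $E\times\{w^*\}\subset\operatorname{dom}f$ for some $w^*\in E^*$;*

(ii) *$\pi_1\operatorname{dom}f=E$, and $\{w\}\times E^*\subset\operatorname{dom}g$ for some $w\in E$.*

*Then $(I_E+TS)(E)=E$, where $I_E$ is the identity map on $E$.*

*Proof.* Let $(x,x^*)\in B$. In case (i), choose $y$ with $(y,w^*-x^*)\in\operatorname{dom}g$, and write

$$(x,x^*)=(x-y,w^*)+\rho_2(y,w^*-x^*).$$

In case (ii), choose $y^*$ with $(x-w,y^*)\in\operatorname{dom}f$, and write

$$(x,x^*)=(x-w,y^*)+\rho_2(w,y^*-x^*).$$

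In both cases $\operatorname{dom}f+\rho_2\operatorname{dom}g=B$, so $G(S)+\rho_2G(T^{-1})=B$ by (4.0.2) and Theorem 3.5(b). Decomposing $(x,0)$ gives $y\in E$, $y^*\in Sy$ and $z\in Ty^*$ such that $x=y+z$. □

## 6. Brezis–Haraux approximation

Lemma 6.1 gives the assertions about ranges in [13, Lemmas 5.3 and 7.1]. The first of these is quoted in [13] from another paper. For the second, we use the same scaling of the norm as [13].

**Lemma 6.1.** *Let $E$ be a reflexive Banach space and $U\colon E\rightrightarrows E^*$ be maximal monotone. Then*

$$\operatorname{int}\pi_2\operatorname{dom}\varphi_U\subset R(U)\qquad\text{and}\qquad\pi_2\operatorname{dom}\varphi_U\subset\overline{R(U)}.$$

*Proof.* If $x^*\in\operatorname{int}\pi_2\operatorname{dom}\varphi_U$, then Theorem 3.3 with $f:=\varphi_U$, $Z:=E\times\{0\}$ and $u:=(0,x^*)$ gives $x^*\in R(U)$.

Now let $u=(x,x^*)\in\operatorname{dom}\varphi_U$ and $\lambda>0$. The function $g(y,y^*):=\frac\lambda2\|y\|^2+\frac1{2\lambda}\|y^*\|^2$ is finite and satisfies $g^*=g\ge q$. By Theorem 3.5(b), $u=w+\rho_1v$ for some $w\in G(U)$ and $v\in M(g)$. Using (4.0.1),

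$$\tfrac1{2\lambda}\|x^*-\pi_2w\|^2\le g(v)=q(v)=-q(u-w)\le\varphi_U(u)-q(u).$$

Letting $\lambda\to0$ gives $x^*\in\overline{R(U)}$. □

Our last result is [13, Theorem 7.3], which extends the theorem of Brezis and Haraux [5].

**Theorem 6.2.** *Let $E$ be a reflexive Banach space, $S,T\colon E\rightrightarrows E^*$ be monotone and $S+T$ be maximal monotone. Suppose that every element of $R(S)+R(T)$ can be written as $s^*+t^*$, where $(x,s^*)\in\operatorname{dom}\varphi_S$ and $(x,t^*)\in\operatorname{dom}\varphi_T$ for some $x\in E$. Then $R(S+T)$ and $R(S)+R(T)$ have the same interior and the same closure.*

*Proof.* The expression $\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle$ is additive in $(x^*,y^*)$, so (4.0.1) gives

$$\varphi_{S+T}(x,s^*+t^*)\le\varphi_S(x,s^*)+\varphi_T(x,t^*).$$

Consequently $R(S+T)\subset R(S)+R(T)\subset\pi_2\operatorname{dom}\varphi_{S+T}$. Now apply Lemma 6.1 with $U:=S+T$. □

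## References

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, J. A. Barroso, ed., Elsevier (1986), 125–133.

[2] J. M. Borwein, *Maximal monotonicity via convex analysis*, J. Convex Anal. **13** (2006), 561–586.

[3] J. M. Borwein, *Maximality of sums of two maximal monotone operators*, Proc. Amer. Math. Soc. **134** (2006), 2951–2955.

[4] H. Brezis, M. G. Crandall and A. Pazy, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. **23** (1970), 123–144.

[5] H. Brezis and A. Haraux, *Image d'une somme d'opérateurs monotones et applications*, Israel J. Math. **23** (1976), 165–186.

[6] R. S. Burachik and B. F. Svaiter, *Maximal monotonicity, conjugation and the duality product*, Proc. Amer. Math. Soc. **131** (2003), 2379–2383.

[7] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

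[8] N. Ghoussoub, *A variational theory for monotone vector fields*, arXiv:0804.0230.

[9] J.-P. Penot and C. Zălinescu, *Some problems about the representation of monotone operators by convex functions*, ANZIAM J. **47** (2005), 1–20.

[10] R. T. Rockafellar, *Extension of Fenchel's duality theorem for convex functions*, Duke Math. J. **33** (1966), 81–89.

[11] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[12] S. Simons, *Sum theorems for monotone operators and convex functions*, Trans. Amer. Math. Soc. **350** (1998), 2953–2972.

[13] S. Simons, *LC–functions and maximal monotonicity*, J. Nonlinear Convex Anal. **7** (2006), 123–137.

[14] S. Simons, *SSDB spaces and maximal monotonicity*, arXiv:1001.0064.

[15] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. **6** (2005), 1–22.

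[16] M. D. Voisei, *The sum theorem for maximal monotone operators in reflexive Banach spaces revisited*, arXiv:1912.06247.

[17] C. Zălinescu, *A new convexity property for monotone operators*, J. Convex Anal. **13** (2006), 883–887.
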